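# The critical polynomial degree in American option pricing with correlated lognormal assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression methods price an American option by fitting continuation values along $N$ simulated paths. We determine how large the degree $K$ of a polynomial fit must be when the underlying process is a nondegenerate $d$-dimensional geometric Brownian motion, the exercise dates form a fixed finite set, and all paths enter each regression. Up to a factor $1\pm\delta$, the critical rate is $\log K=\Gamma\sqrt{(t/2)\log N}$, where $t$ is the last regression date. Above this rate, provided $K^d=o(N)$, the Longstaff–Schwartz and Tsitsiklis–Van Roy prices are consistent for all square-integrable payoffs. Below it, both fail for an option with bounded payoffs. The constant $\Gamma$ is given by a finite recursion involving the covariance ellipsoid and the integer lattice. For two assets it is the larger volatility at correlation $0$. It tends to the smaller volatility as the correlation tends to $1$, and to their greatest common divisor (zero if their ratio is irrational) as the correlation tends to $-1$. Below the critical rate, a single regression passes through at most $d$ phases, whose limits we identify.

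*Key words and phrases.* Optimal stopping, least squares, moment problem, Phragmén–Lindelöf principle, geometry of numbers.

## 1. Introduction

The holder of an American option must decide, at each exercise date, whether the payoff exceeds the value of waiting. For options on several assets, this continuation value is usually estimated by regression on simulated paths, following Carrière [2], Longstaff and Schwartz [14] and Tsitsiklis and Van Roy [18]. Polynomials in the asset prices are the customary regressors, and correlated geometric Brownian motion is the customary test model.

Clément, Lamberton and Protter [3] proved convergence when first the number of paths $N$ and then the size of a complete basis tend to infinity. Glasserman and Yu [10] let the two grow together. For one lognormal asset, with the exact Gram matrix used in the regression, they found that worst-case convergence requires the degree $K$ to be $O(\sqrt{\log N})$. Gerhold [9] extended their analysis to Lévy models, and Kim [12] studied their estimator through polynomial chaos expansions. Stentoft [16] obtained much milder restrictions on a bounded state space. Egloff [6] and Zanger [19] bounded the error of bounded or truncated regressions by a sampling term plus an approximation term.

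The lognormal results of [10] either assume a polynomial payoff or compare the estimate with an exact polynomial projection. They cannot be strengthened to convergence to the true continuation value, because polynomials are not dense in $L^2$ of a lognormal law. This fact goes back to Stieltjes [17]; see [7] for its effect on polynomial expansions and [13] for a related remark on option pricing. It does not, however, decide what happens when $K$ and $N$ grow together. A sample occupies a bounded region, on which polynomials of high enough degree can approximate any continuous function. The relevant restriction is therefore a *lower* bound on $K$ in terms of $N$.

We find this bound for any number $d$ of assets and any nonsingular covariance matrix. We use ordinary least squares on all paths and a fixed finite set of exercise dates. Let $t$ be the last regression date. There is an explicit constant $\Gamma>0$, depending only on the covariance matrix, with the following properties for every $\delta>0$.

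- If $\log K\ge(1+\delta)\Gamma\sqrt{(t/2)\log N}$ and $K^d=o(N)$, the algorithms of [14] and [18] converge in probability to the true price for all square-integrable payoffs.
- If $\log K\le(1-\delta)\Gamma\sqrt{(t/2)\log N}$, both converge to a wrong price for an explicit option with bounded payoffs. Moreover, no polynomial of degree $K$, however it is chosen, fits the time-$t$ continuation value of a basket option or a max-call in mean square over the simulated points.

One might expect $\Gamma$ to be the largest volatility, and for independent assets it is. Correlation can make it smaller. For two assets with volatilities $\sigma_1\le\sigma_2$ and correlation $\rho\in[0,1)$,
$$\Gamma=\min\{\sigma_2,\ \sigma_1+\sigma_2\sqrt{1-\rho^2}\}.$$
Under negative correlation, $\Gamma$ depends on the arithmetic of $\sigma_1/\sigma_2$. In general it is a sum of at most $d$ terms, and the limit of the regression changes at each partial sum.

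The recursion defining $\Gamma$ moves the supporting hyperplanes of a convex body inward by equal lattice distances. This operation is a one-sided version of the Fine interior [8] and of the tropical wave fronts of Mikhalkin and Shkolnikov [15]. Our upper bound multiplies one-dimensional cutoff polynomials of the kind studied in [11]. The main work is to show that no multivariate polynomial does better. For this we combine a Phragmén–Lindelöf estimate along integer directions with the test-function argument familiar from viscosity solutions [4].

Section 2 describes the model and the algorithms. Section 3 defines $\Gamma$ and treats a single regression, and Section 4 treats option prices. Sections 5 and 6 contain the remaining proofs.

## 2. Problem formulation

### 2.1. The optimal stopping problem

Let $W$ be a driftless $d$-dimensional Brownian motion with positive definite covariance matrix $\Sigma$, and put $\sigma_i=\sqrt{\Sigma_{ii}}$. The asset prices are, coordinatewise,
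$$S(t)=S(0)\exp(\mu t+W(t)),$$
with $S(0)\in(0,\infty)^d$ and $\mu\in\mathbb R^d$ fixed. The exercise dates are $0<t_1<\dots<t_m$, with $m\ge2$, and $S_n=S(t_n)$. Exercise at $t_n$ pays the discounted amount $h_n(S_n)\ge0$. We always assume $\mathsf E[h_n(S_n)^2]<\infty$.

The option values and continuation values are given by $V_m=h_m$ and
$$C_n(x)=\mathsf E[V_{n+1}(S_{n+1})\mid S_n=x],\qquad V_n=\max\{h_n,C_n\},\qquad 1\le n<m.$$
The price is $C_0=\mathsf E[V_1(S_1)]$.

### 2.2. The regression algorithms

Let $\mathcal P_K$ be the space of real polynomials in $d$ variables of total degree at most $K=K_N\ge1$. Its dimension is $D=\binom{K+d}{d}$. We simulate $N$ independent paths and use them at every date. For quantities defined on each path, put
$$\langle U,U'\rangle_N=\frac1N\sum_{i=1}^NU^{(i)}U'^{(i)},\qquad \|U\|_N^2=\langle U,U\rangle_N.$$
Let $\hat\Pi_n$ be the orthogonal projection, in this inner product, onto $\{p(S_n):p\in\mathcal P_K\}$. Let $\hat\Pi_0$ be the sample mean.

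*Step 1.* Set $\hat U_m=h_m(S_m)$.

*Step 2.* For $n=m-1,\dots,1$, set $\hat C_n=\hat\Pi_n\hat U_{n+1}$. The Tsitsiklis–Van Roy algorithm then sets $\hat U_n=\max\{h_n(S_n),\hat C_n\}$. The Longstaff–Schwartz algorithm sets $\hat U_n=h_n(S_n)$ on paths with $h_n(S_n)\ge\hat C_n$, and $\hat U_n=\hat U_{n+1}$ on the others.

*Step 3.* The estimated price is $\hat C_0=\hat\Pi_0\hat U_1$.

Limits of random quantities are in probability as $N\to\infty$. We write $\mathbb N=\{0,1,\dots\}$ and $e_1,\dots,e_d$ for the coordinate vectors. The letter $c$ denotes positive constants that may change from line to line.

## 3. Single-period problem

Fix $t>0$. Let $Z=W(t)$ have law $\nu$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. We regard functions of $S(t)$ as functions of $Z$. From now on, a *polynomial* in $z$ therefore means a finite real linear combination of the functions $e^{k\cdot z}$, $k\in\mathbb N^d$. The degree of $e^{k\cdot z}$ is $k_1+\dots+k_d$.

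Let $Y$ be square-integrable, with $C(Z)=\mathsf E[Y\mid Z]$. From $N$ independent copies of $(Z,Y)$ we form the least-squares fit $\hat C=\hat\Pi Y$ over $\mathcal P_K$. Put
$$B=\{u:u^\top\Sigma^{-1}u\le1\},\qquad R=\sqrt{2t\log N},\qquad \gamma_N=\frac{\log K}{\sqrt{(t/2)\log N}},$$
so that $K=e^{\gamma_NR/2}$. With $Q(z)=z^\top(t\Sigma)^{-1}z$, we have $RB=\{Q\le2\log N\}$. To first order, this ellipsoid is the region occupied by the sample.

### 3.1. The critical constant

Start with $L_0=\mathbb R^d$ and $F_0=B$. Given a subspace $L_j\ne\{0\}$ and a compact convex set $F_j\subset L_j$, let
$$\mathcal K_j=\mathbb N^d\setminus L_j^\perp,\qquad b_j(k)=\max_{u\in F_j}k\cdot u,$$
and define
$$
\begin{aligned}
s_{j+1}&=\min_{k\in\mathcal K_j}b_j(k),\\
L_{j+1}&=\{u\in L_j:k\cdot u=0\text{ for every minimizer }k\},\\
F_{j+1}&=\{u\in F_j\cap L_{j+1}:k\cdot u\le b_j(k)-s_{j+1}\text{ for all }k\in\mathcal K_j\}.
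\end{aligned}\tag{1}
$$

To see that this is well defined, suppose that $L_j$ is the common kernel of finitely many vectors of $\mathbb N^d$ and that $F_j$ is a neighborhood of $0$ in $L_j$. Then $\Lambda_j=L_j\cap\mathbb Z^d$ spans $L_j$, and the orthogonal projections $\bar k$ of integer vectors $k$ onto $L_j$ form a lattice. Since $b_j(k)=b_j(\bar k)\ge c|\bar k|$, the minimum is attained and positive. Every $k\in\mathcal K_j$ that is not a minimizer satisfies $b_j(k)-s_{j+1}\ge c|\bar k|$. Both properties therefore pass to step $j+1$.

The dimension drops at each step, so $L_r=\{0\}$ for some $r\le d$. Define
$$\Gamma_j=s_1+\dots+s_j,\qquad \Gamma=\Gamma_r.$$

The recursion has a simple interpretation. The number $b_0(k)=\sqrt{k^\top\Sigma k}$ is the volatility of the monomial $e^{k\cdot Z}$, whose largest sample value is about $e^{Rb_0(k)}$. A polynomial of degree $e^{sR/2}$ in this monomial can resolve unit changes of $k\cdot z$ where $k\cdot z\ge R(b_0(k)-s)$. The center of the distribution is first resolved, in some direction, when $s=s_1$. Such polynomials can suppress everything away from $RF_1$, and the procedure can then be repeated on that smaller set. The degrees multiply, so the exponents add.

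**PROPOSITION 1.** (a) *For every nonzero $v\in\mathbb Z^d$ and all linearly independent $k^1,\dots,k^d\in\mathbb N^d$,*
$$(v^\top\Sigma^{-1}v)^{-1/2}\le\Gamma\le\max_ib_0(k^i).$$
*In particular $\Gamma\le\max_i\sigma_i$. Equality holds for independent assets, and for nonnegatively correlated assets with equal volatilities.*

(b) *If $d=2$, $\sigma_1\le\sigma_2$ and the correlation is $\rho\in[0,1)$, then $\Gamma=\min\{\sigma_2,\sigma_1+\sigma_2\sqrt{1-\rho^2}\}$.*

(c) *If $d=2$ and $\rho\downarrow-1$ with the volatilities fixed, then $\Gamma$ tends to the largest $g$ such that $\sigma_1,\sigma_2\in g\mathbb Z$. It tends to $0$ if $\sigma_1/\sigma_2$ is irrational.*

For volatilities $0.2$ and $0.3$, for example, $\Gamma=0.3$ at $\rho=0$, while its limits at $\rho=1$ and $\rho=-1$ are $0.2$ and $0.1$. The proposition is proved in Section 5.1.

### 3.2. Limits of the regression

For $0\le j\le r$, let $H_j$ be the closed linear span in $L^2(\nu)$ of the functions
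$$\varphi(z)e^{k\cdot z},\qquad k\in\mathbb N^d,$$
where $\varphi$ is bounded, measurable and invariant under translations by $L_j$. Let $\Pi_j$ be the orthogonal projection onto $H_j$. Thus $H_0$ is the closure of the polynomials and $H_r=L^2(\nu)$.

**THEOREM 1.** *Let $K\to\infty$ and $K^d/N\to0$, and fix $0\le j\le r$. Assume $\liminf\gamma_N>\Gamma_j$ if $j>0$, and $\limsup\gamma_N<\Gamma_{j+1}$ if $j<r$. Then*
$$\|\hat C-\Pi_jC\|_N\to0.$$
*In particular, $\|\hat C-C\|_N\to0$ when $\liminf\gamma_N>\Gamma$.*

The exact projections of $C$ onto $\mathcal P_K$ converge to $\Pi_0C$. Least squares has the same limit while $\gamma_N$ stays below $\Gamma_1$, a range that includes $K=O(\sqrt{\log N})$. Beyond $\Gamma_1$, it in general fits $C$ better on the sample than the exact projection does.

The next result is not specific to least squares. It uses the following condition on a payoff $h$.

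(A) The function $h$ is continuous and grows at most polynomially. For each nonzero $v\in\mathbb Z^d$ there is an $x\in(0,\infty)^d$ such that $\tau\mapsto h(x_1e^{\tau v_1},\dots,x_de^{\tau v_d})$ vanishes on an open interval but not identically.

Along each such curve, some coordinate runs through all of $(0,\infty)$. Hence (A) holds, at every positive strike, for calls and puts on a basket with positive weights, for the call on the maximum and for the put on the minimum.

**THEOREM 2.** *If $\limsup\gamma_N<\Gamma$, then*
$$\min_{p\in\mathcal P_K}\|p-C\|_N\ge\|C-\Pi_{r-1}C\|-o_P(1).$$
*The norm on the right is positive whenever $Y=h(S(t'))$ with $t'>t$ and $h$ satisfying* (A).

The proofs rest on four lemmas, which are proved in Section 5.

**LEMMA 1.** *Let $K\to\infty$, and let $j=0$ or $\liminf\gamma_N>\Gamma_j$. Then $\|\hat\Pi f-f\|_N\to0$ for every $f\in H_j$.*

**LEMMA 2.** *Let $\gamma_N$ be bounded and $0<\theta<1$. With probability tending to one,*
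$$\int_{\theta RB}p^2\,d\nu\le4\|p\|_N^2\qquad\text{for all }p\in\mathcal P_K.$$

**LEMMA 3.** *Let $j<r$ and $\limsup\gamma_N<\Gamma_{j+1}$. There is a $\theta\in(0,1)$ such that, for every $g\perp H_j$,*
$$\sup\Big\{\int_{\theta RB}pg\,d\nu:\ p\in\mathcal P_K,\ \int_{\theta RB}p^2\,d\nu\le1\Big\}\to0.$$

**LEMMA 4.** *The inclusions $H_0\subset\dots\subset H_r$ are strict. If $Y=h(S(t'))$ with $t'>t$ and $h$ satisfying* (A), *then $C\notin H_{r-1}$.*

**PROOF OF THEOREM 1.** We first remove the noise. Write $Y=Y'+Y''$ with $Y'=Y\mathbf 1\{|Y|\le A\}$. Since $\hat\Pi$ has rank at most $D$, conditioning on the $Z^{(i)}$ gives
$$\mathsf E\|\hat\Pi(Y'-\mathsf E[Y'\mid Z])\|_N^2\le A^2D/N.$$
The corresponding quantity for $Y''$ is at most $\mathsf E[Y''^2]$. Letting $N$ and then $A$ tend to infinity shows that $\|\hat C-\hat\Pi C\|_N\to0$.

Write $C=f+g$ with $f=\Pi_jC$. By Lemma 1, it remains to prove that
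$$\|\hat\Pi g\|_N=\sup\{\langle p,g\rangle_N:p\in\mathcal P_K,\ \|p\|_N\le1\}\to0.$$
If $j=r$, then $g=0$. Otherwise take $\theta$ from Lemma 3, and choose a bounded, compactly supported $g_0$ with $\|g-g_0\|\le\varepsilon$. For large $N$, on the event of Lemma 2, each $p$ in the supremum satisfies
$$\langle p,g\rangle_N\le\|g-g_0\|_N+\Big|\langle p,g_0\rangle_N-\int pg_0\,d\nu\Big|+2\varepsilon+\int_{\theta RB}pg\,d\nu.$$
The first term is at most $\varepsilon+o_P(1)$, and the last is uniformly small by Lemma 3. For the second, expand $p$ in a basis of $\mathcal P_K$ that is orthonormal in $L^2(\theta RB,\nu)$. By the Cauchy–Schwarz inequality, its supremum over $\int_{\theta RB}p^2d\nu\le4$ has second moment at most $4D\sup|g_0|^2/N$, which tends to zero. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

**PROOF OF THEOREM 2.** Increasing $K$ can only decrease the minimum, so we may assume that $\gamma_N$ converges to a point of $(\Gamma_{r-1},\Gamma)$. Apply Theorem 1 with $Y=C(Z)$, the law of large numbers and Lemma 4. $\square$

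## 4. Multiperiod problem

We return to the algorithms of Section 2.2. The last regression date determines the critical rate, so in this section $\gamma_N$ is defined with $t=t_{m-1}$.

**THEOREM 3.** (i) *If $\liminf\gamma_N>\Gamma$ and $K^d/N\to0$, then for both algorithms and all square-integrable payoffs, $\hat C_0\to C_0$ and $\|\hat C_n-C_n(S_n)\|_N\to0$ for $1\le n<m$.*

(ii) *There are bounded smooth payoffs, not depending on $K$ or $N$, and a number $C_0'<C_0$, such that $\hat C_0\to C_0'$ for both algorithms whenever $\limsup\gamma_N<\Gamma$.*

(iii) *Let $m=2$, let $h_2$ satisfy* (A), *and let $K$ satisfy the hypotheses of Theorem 1 with $j<r$. For all but countably many $x$ in some nonempty open interval of positive numbers, the Longstaff–Schwartz price with $h_1\equiv x$ converges to a limit strictly below $C_0$.*

Part (iii) applies, for instance, to a basket option or a max-call that can be surrendered for a fixed rebate. Parts (i) and (ii) together show that, for a given degree, the number of paths can be too large as well as too small. Consistency for all payoffs holds when
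$$K^d\ll N\le\exp\Big((1-\delta)\frac{2(\log K)^2}{\Gamma^2t_{m-1}}\Big),$$
and fails when $N$ exceeds the same expression with $1+\delta$ in place of $1-\delta$. The theorem is proved in Section 6.

## 5. Proofs for the single-period problem

### 5.1. The critical constant

**PROOF OF PROPOSITION 1.** (a) One of the $k^i$, say $k$, is not orthogonal to $L_{r-1}$, so it belongs to every $\mathcal K_j$ with $j<r$. By (1), $b_{j+1}(k)\le b_j(k)-s_{j+1}$. Summing over $j$, with $b_r=0$, gives $\Gamma\le b_0(k)$.

Let $a=(v^\top\Sigma^{-1}v)^{-1/2}$ and suppose $a>\Gamma$. We claim that $\pm(a-\Gamma_j)v\in F_j$ for all $j$, which is impossible for $j=r$. The claim holds for $j=0$. Suppose it holds for $j$, and let $k\in\mathcal K_j$. If $k\cdot v\ne0$, then $|k\cdot v|\ge1$, so
$$b_j(k)-s_{j+1}\ge(a-\Gamma_{j+1})|k\cdot v|>0.$$
Thus $k$ is not a minimizer, and its constraint in (1) holds at $\pm(a-\Gamma_{j+1})v$. If $k\cdot v=0$, the constraint is automatic. This proves the claim.

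For independent assets, take $v$ to be the coordinate vector of the most volatile asset. For nonnegative correlations, use $\Gamma\ge s_1=\min_i\sigma_i$.

(b) By (a) we may assume $\sigma_1<\sigma_2$. The only minimizer at the first step is $e_1$, so $s_1=\sigma_1$ and $L_1=\mathbb Re_2$. Then
$$s_2=\min\Big\{\sigma_2\sqrt{1-\rho^2},\ \inf_{k_2\ge1}\frac{b_0(k)-\sigma_1}{k_2}\Big\}.$$
Since $b_0(k)\ge k_2\sigma_2$, the infimum is $\sigma_2-\sigma_1$, attained at $e_2$.

(c) As $\rho\downarrow-1$, $b_0(k)\to|k_1\sigma_1-k_2\sigma_2|$. If $\sigma_1/\sigma_2$ is irrational, these limits are positive for $k\ne0$ and have infimum zero. They are therefore arbitrarily small at two independent vectors, and (a) applies.

Otherwise $\sigma_i=n_ig$ with $n_1,n_2$ coprime. The limit is $0$ at $(n_2,n_1)$ and is $g$ at a nonnegative solution of $k_1n_1-k_2n_2=1$. Hence $\limsup\Gamma\le g$. Taking $v=(n_1,-n_2)$ in (a) gives $\Gamma\ge g\sqrt{(1-\rho)/2}$. $\square$

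### 5.2. Approximation and sampling

We use the following classical facts about ordinary polynomials in one variable; see [5].

- *Jackson's theorem.* An even, $\pi$-periodic function of $\vartheta$ with Lipschitz constant $\lambda$ is uniformly within $c\lambda/n$ of a polynomial of degree $n$ in $\sin^2\vartheta$.
- *Markov's inequality and the Chebyshev–Bernstein bound.* If $P$ has degree $n$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2n^2$ on $[0,1]$, and $|P(x)|\le(c(1+|x|))^n$ for $x\in\mathbb C$.

**PROOF OF LEMMA 1.** The quantity $\|\hat\Pi f-f\|_N$ is the empirical distance from $f$ to $\mathcal P_K$. By the law of large numbers, it suffices to treat a set of functions $f$ whose span is dense in $H_j$. For $j=0$, take the monomials. Assume from now on that $j\ge1$.

*One-dimensional cutoffs.* Let $a\le b$, $R\ge1$ and $n\ge1$. Let $\phi:\mathbb R\to[0,1]$ be $R$-Lipschitz and constant on $(-\infty,a]$. We claim there is a polynomial $\chi$ in $e^y$, of degree at most $cnRe^{(b-a)/2}$, such that for $y\le b$,
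$$0\le\chi\le1,\qquad \chi\ge1-e^{-n}\text{ where }\phi=1,\qquad \chi\le e^{-n}\text{ where }\phi=0.\tag{2}$$
Indeed, $\vartheta\mapsto\phi(b+\log\sin^2\vartheta)$ has Lipschitz constant at most $2Re^{(b-a)/2}$. Jackson's theorem gives a polynomial $\chi_0$ in $e^y$, of degree at most $cRe^{(b-a)/2}$, within $0.05$ of $0.05+0.9\phi$ on $y\le b$. Let $\chi$ be the probability that a binomial variable with parameters $(4n,\chi_0)$ exceeds $2n$. This is a polynomial of degree at most $4n$ in $\chi_0$, and Hoeffding's inequality gives (2).

*Target functions.* For each $i\le j$, choose a set $\mathcal M_i$ of minimizers in the definition of $s_i$ so that $\mathcal M_1\cup\dots\cup\mathcal M_i$ is a basis of $L_i^\perp$. It suffices to treat $f=\varphi(z)e^{l\cdot z}$, where $l\in\mathbb N^d$ and
$$\varphi(z)=\prod_{i\le j}\prod_{k\in\mathcal M_i}\mathbf 1\{\alpha_k<k\cdot z<\beta_k\}$$
with finite $\alpha_k<\beta_k$.

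*Neighborhoods.* Fix $\varepsilon>0$ with $\Gamma_j+j\varepsilon<\liminf\gamma_N$. Let $E_i$ be the closed $\eta_i$-neighborhood of $F_i$ in $\mathbb R^d$, where $\eta_j=1$ and the other radii are chosen backward as follows. For finite $\mathcal K'_i\subset\mathcal K_{i-1}$, consider the set of $u\in E_{i-1}$ satisfying
$$|k\cdot u|\le\eta_{i-1}\quad(k\in\mathcal M_i),\qquad k\cdot u\le b_{i-1}(k)-s_i+\eta_{i-1}\quad(k\in\mathcal K_i').\tag{3}$$
These compact sets decrease to $F_i$ as $\mathcal K_i'$ grows and $\eta_{i-1}\downarrow0$. Choose $\mathcal K_i'$ and $\eta_{i-1}$ so that the set lies in $E_i$. Then reduce $\eta_{i-1}$ until $|k|\eta_{i-1}\le\varepsilon$ for every $k$ in (3).

*The product.* For each constraint in (3), form a cutoff (2) in the variable $y=k\cdot z$, with $n=n_i$ and $b=R(b_{i-1}(k)+\varepsilon)$. Note that $y\le b$ throughout $RE_{i-1}$.

- For $k\in\mathcal M_i$, take $a=\alpha_k$. Let $\phi$ vanish outside $(\alpha_k,\beta_k)$ and equal $1$ on $[\alpha_k+1/R,\beta_k-1/R]$.
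- For $k\in\mathcal K_i'$, take $a=R(b_{i-1}(k)-s_i+\eta_{i-1}/2)$. Let $\phi$ equal $1$ up to $a$ and vanish from $a+1$ on.

Let $q_i$ be the product of these cutoffs. For large $R$, its degree is at most $K_i=cn_iRe^{R(s_i+\varepsilon)/2}$, and
$$0\le q_i\le1\text{ on }RE_{i-1},\qquad q_i\le e^{-n_i}\text{ on }RE_{i-1}\setminus RE_i,\qquad |q_i|\le e^{c_0RK_i}\text{ on }RE_0.$$
The last inequality follows from the Chebyshev–Bernstein bound, with $c_0$ independent of $R$ and $n_i$.

Choose $n_j=\lceil R\rceil$ and, backward, $n_i=\lceil c_0R(K_{i+1}+\dots+K_j)\rceil$. Then $q=q_1\cdots q_j$ has degree
$$O\big(R^{2j}e^{R(\Gamma_j+j\varepsilon)/2}\big)=o(K).$$
We claim that $|q|\le1$ on $RE_0$. This is clear at points lying in every $RE_i$. At any other point, let $i$ be the first index with $z\notin RE_i$. The earlier factors lie in $[0,1]$, the $i$th lies in $[0,e^{-n_i}]$, and the product of the later ones has modulus at most $e^{n_i}$.

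By (2), $q\to\varphi$ pointwise. Dominated convergence gives $\int_{RE_0}(qe^{l\cdot z}-f)^2d\nu\to0$. Since $E_0\supset(1+\eta)B$ for some $\eta>0$, all sample points lie in $RE_0$ with probability tending to one. Hence $\|qe^{l\cdot z}-f\|_N\to0$. $\square$

**PROOF OF LEMMA 2.** Here $K\le e^{cR}=N^{o(1)}$. Consider the $O(R^d)$ cubes $I$ of the unit grid that meet $\theta RB$. On each of them, the density of $\nu$ is at least $N^{-\theta^2}e^{-cR}$ and varies by a factor of at most $e^{cR}$.

Let $p\in\mathcal P_K$ and $M=\max_I|p|$. Markov's inequality in the variable $e^{z_i}$ gives $|\partial_ip|\le4K^2M$ on $I$. So $|p|\ge M/2$ on a subcube of side $1/(8dK^2)$, and
$$\int_Ip^2d\nu\ge e^{-c_1R}M^2\nu(I).$$
Divide $I$ into equal cubes $J$ with side of order $e^{-c_2R}$. If $c_2$ is large enough, independently of $p$, the oscillation of $p^2$ on each $J$ is at most $e^{-c_1R}M^2/2$. Therefore
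$$\sum_{J\subset I}\nu(J)\min_Jp^2\ge\frac12\int_Ip^2d\nu.$$
There are $N^{o(1)}$ cubes $J$ in all, and each has $N\nu(J)\ge N^{1-\theta^2-o(1)}$. By the Chernoff bound, with probability tending to one every $J$ contains at least $N\nu(J)/2$ sample points. Summing over $I$ completes the proof. $\square$

### 5.3. Growth of polynomials at complex points

This section contains the core of the lower bound. It is deterministic, and $R$ is any large parameter. Real translates of polynomials are polynomials of the same degree, and $p(z+2\pi\mathrm iv)=p(z)$ for $v\in\mathbb Z^d$.

**LEMMA 5.** *Let $p$ be a polynomial, $w\in\mathbb R^d$, $v_1,\dots,v_n\in\mathbb Z^d$, $0<\beta<1/2$ and $\ell>0$. On the set of $\zeta\in\mathbb C^n$ with $\max_i|\operatorname{Re}\zeta_i|\le\ell$, consider the inequality*
$$\log^+\Big|p\Big(w+\sum_i\zeta_iv_i\Big)\Big|\le A\exp\Big(\beta\sum_i|\operatorname{Re}\zeta_i|\Big).$$
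*If it holds when $\zeta$ is real and when $\max_i|\operatorname{Re}\zeta_i|=\ell$, then it holds on the whole set with $A$ replaced by $A(2/\cos\beta\pi)^n$.*

**PROOF.** By periodicity we may take $0\le\operatorname{Im}\zeta_i\le2\pi$. On this strip, the harmonic function
$$u(\zeta)=\frac{2\operatorname{Re}\cosh(\beta(\zeta-\mathrm i\pi))}{\cos\beta\pi}$$
lies between $e^{\beta|\operatorname{Re}\zeta|}$ and $2e^{\beta|\operatorname{Re}\zeta|}/\cos\beta\pi$. The function $\log^+|p|-A\prod_iu(\zeta_i)$ is continuous and subharmonic in each variable. It therefore attains its maximum at a point where every $\zeta_i$ is on the boundary of its rectangle. At such a point, either some $|\operatorname{Re}\zeta_i|=\ell$, or all the imaginary parts are $0$ or $2\pi$. In both cases the function is nonpositive. $\square$

**LEMMA 6.** *Let $L\neq\{0\}$ be the common kernel of a finite, possibly empty, subset of $\mathbb N^d$. Let $F\subset L$ be compact and convex, with $b_F(k)=\max_{u\in F}k\cdot u$. Let $G$ be a compact subset of the interior of $F$ in $L$. Suppose that $0<s'<s$ and*
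$$k\cdot u\le b_F(k)-s\qquad\text{for all }u\in G,\ k\in\mathbb N^d\setminus L^\perp.$$
*Then for all sufficiently large $R$ the following holds, for every polynomial $p$ and every $A\ge0$. If*
$$|p(w)|\le1\quad\text{and}\quad\log|p(w+\mathrm iy)|\le A\qquad(w\in RF,\ y\in L),$$
*then $\log|p(w+\mathrm iy)|\le Ae^{-s'R/2}$ for $w\in RG$ and $y\in L$.*

**PROOF.** *Reduction.* It suffices to treat $G=\{0\}$. Indeed, fix $\theta<1$ with $\theta s>s'$. For $u_0\in G$, the set $F'=\theta(F-u_0)$ satisfies the hypothesis with $\{0\}$ and $\theta s$ in place of $G$ and $s$. Also $u+F'\subset F$ for all $u\in L$ near $u_0$. Apply the special case to the translates $p(Ru+\cdot)$, and cover $G$ by finitely many such neighborhoods.

*Integer directions.* Let $\Lambda=L\cap\mathbb Z^d$ and $n=\dim L$. Fix $s''\in(s',s)$ and consider the compact set
$$\mathcal A=\{a\in L:\ b_F(a)\le s''/2,\ \ a\cdot e_i\ge0\text{ whenever }e_i\in L\}.$$
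We claim that, for each $a\in\mathcal A$, the vectors $v\in\Lambda$ with $|a\cdot v|<1/2$ span $L$.

This is clear if $a=0$. Otherwise the group $a\cdot\Lambda$ is either dense in $\mathbb R$ or equal to $\lambda\mathbb Z$ with $\lambda>0$. In the latter case, $a/\lambda$ agrees on $L$ with an integer vector $k$, because $\Lambda$ is a direct summand of $\mathbb Z^d$. We have $k_i\ge0$ whenever $e_i\in L$. The sum of the vectors defining $L$ is orthogonal to $L$ and is positive in all the other coordinates. Adding a large multiple of it, we may take $k\in\mathbb N^d\setminus L^\perp$. Then
$$\lambda s\le\lambda b_F(k)=b_F(a)\le s''/2,$$
so $\lambda<1/2$.

In either case there is a $v_0\in\Lambda$ with $0<a\cdot v_0<1/2$. Every vector of $\Lambda$ differs from an integer multiple of $v_0$ by a vector $v$ with $|a\cdot v|<1/2$, and the claim follows.

By compactness, there are $0<\alpha<\beta<1/2$ and finitely many bases of $L$, contained in $\Lambda$, such that each $a\in\mathcal A$ satisfies $\max_i|a\cdot v_i|\le\alpha$ for one of these bases $v_1,\dots,v_n$. Fix $\ell$ so large that
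$$2e^{-(\beta-\alpha)\ell}(2/\cos\beta\pi)^n<1.\tag{4}$$

*A test function.* Choose $\eta>0$ with $s''(1-3\eta)\ge s'$. The gauge $g(u)=\inf\{\lambda>0:u\in\lambda F\}$ is Lipschitz and sublinear on $L$. Wherever it is differentiable, $\nabla g\cdot u\le g(u)\le1$ for all $u\in F$. Mollification gives a smooth $\tilde g$ with bounded second derivatives, $|\tilde g-g|\le\eta$ and $b_F(\nabla\tilde g)\le1$. For $w\in L$, put
$$\psi(w)=\tfrac12s''R\,\tilde g(w/R),\qquad M(w)=\max_{y\in L}\log^+|p(w+\mathrm iy)|.$$
The function $M$ is continuous, since the maximum is over the compact torus $L/2\pi\Lambda$. It is nondecreasing in each direction $e_i\in L$, by the maximum modulus principle in the variable $e^{z_i}$.

Let $w_0$ maximize $Me^{-\psi}$ over $RF$. We may assume $M(w_0)>0$. Then
$$M(w)\le M(w_0)e^{\psi(w)-\psi(w_0)}\qquad(w\in RF).\tag{5}$$

*The maximum is near the boundary.* Suppose $w_0\in(1-\eta)RF$, so that $RF$ contains a ball in $L$ of radius $cR$ about $w_0$. Let $a=\nabla\psi(w_0)$. By (5) and the monotonicity of $M$, $a\cdot e_i\ge0$ whenever $e_i\in L$. Thus $a\in\mathcal A$. Take the corresponding basis $v_1,\dots,v_n$.

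The second derivatives of $\psi$ are $O(1/R)$. So for $R$ large, independently of $p$, (5) gives
$$M\Big(w_0+\sum_i\tau_iv_i\Big)\le2M(w_0)\exp\Big(\alpha\sum_i|\tau_i|\Big),\qquad\max_i|\tau_i|\le\ell.$$
At the real points of this region, $\log^+|p|=0$. Lemma 5 therefore applies with the constant $2M(w_0)e^{-(\beta-\alpha)\ell}$. Its conclusion at $\operatorname{Re}\zeta=0$, together with (4), gives $M(w_0)<M(w_0)$, a contradiction.

Hence $g(w_0/R)>1-\eta$, and $\psi(w_0)-\psi(0)\ge s''R(1-3\eta)/2\ge s'R/2$. Since $M(w_0)\le A$, (5) yields $M(0)\le Ae^{-s'R/2}$. $\square$

**LEMMA 7.** *Let $j<r$ and $0<\gamma<\Gamma_{j+1}$. There are $c,\varepsilon>0$ such that, for all large $R$, every polynomial $p$ of degree at most $K$ with $|p|\le1$ on $RB$ satisfies*
$$\log|p(u+\mathrm iy)|\le cKe^{-\gamma R/2}\qquad(u,y\in L_j,\ |u|\le\varepsilon R).$$

**PROOF.** Fix $\theta<1$ with $\theta^{d+2}\Gamma_{j+1}\ge\gamma$. We show by induction on $i\le j$ that
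$$\log|p(u+\mathrm iy)|\le cK\exp\Big(-\frac R2\sum_{l=1}^i\theta^{l+1}s_l\Big)\qquad(u\in\theta^{i+1}RF_i,\ y\in L_i).$$
For $i=0$, the cube $u+[0,1]^d$ lies in $RB$. So $p(u+z)$, as an ordinary polynomial in the variables $e^{z_1},\dots,e^{z_d}$, is bounded by $1$ on $[1,e]^d$. Apply the Chebyshev–Bernstein bound in each variable.

To pass from $i$ to $i+1$, use Lemma 6 at scale $\theta^{i+1}R$, with
$$L=L_i,\qquad F=F_i,\qquad G=\theta F_{i+1},\qquad s=s_{i+1},\qquad s'=\theta s_{i+1}.$$
Its hypothesis on $G$ is the last line of (1).

Finally, use Lemma 6 at scale $\theta^{j+1}R$ with $L=L_j$, $F=F_j$, $G=(1-\theta)F_j$, $s=\theta s_{j+1}$ and $s'=\theta^2s_{j+1}$. This is allowed because $b_j(k)-k\cdot u\ge\theta b_j(k)$ on $G$. The set $G$ is a neighborhood of $0$ in $L_j$, and the accumulated exponent is at least $\theta^{d+2}\Gamma_{j+1}R/2$. $\square$

### 5.4. The limit spaces

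For $f\in L^2(\nu)$ and $\xi\in\mathbb C^d$, let
$$\mathcal Gf(\xi)=\int f(z)E_\xi(z)\,\nu(dz),\qquad E_\xi(z)=\exp\big(\xi^\top(t\Sigma)^{-1}z-Q(\xi)/2\big).$$
For real $w$, we have $\mathcal Gf(w)=\mathsf E[f(w+Z)]$ and $\|E_w\|=e^{Q(w)/2}$. By the Segal–Bargmann theorem [1], $\mathcal G$ is an isometry from complex $L^2(\nu)$ onto the space of entire functions that are square-integrable for the probability density proportional to $\exp(-Q(\operatorname{Re}\xi)-Q(\operatorname{Im}\xi))$.

**PROOF OF LEMMA 3.** Choose $\gamma\in(0,\Gamma_{j+1})$ and $\theta_0\in(0,1)$ with $\theta_0\gamma>\limsup\gamma_N$. Choose $\eta>0$ with $\theta=\theta_0+2\eta<1$. Suppose $p_N\in\mathcal P_K$ and $\|p_N\mathbf 1_{\theta RB}\|\le1$, and that $p_N\mathbf 1_{\theta RB}\to f$ weakly along a subsequence. By weak compactness, it suffices to prove $f\in H_j$.

Define
$$\tilde p_N(w)=\int_{\eta RB}p_N(w+z)\,\nu(dz),$$
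which again belongs to $\mathcal P_K$. For real $w$, it equals $\int_{w+\eta RB}p_NE_w\,d\nu$. Hence $\tilde p_N\to\mathcal Gf$ pointwise on $\mathbb R^d$, and
$$|\tilde p_N(w)|\le e^{Q(w)/2}\le N\qquad(w\in(\theta_0+\eta)RB).\tag{6}$$

Fix $w\in\mathbb R^d$. For large $N$, Lemma 7 applies to $\tilde p_N(w+\cdot)/N$ at scale $\theta_0R$. Since $Ke^{-\gamma\theta_0R/2}\to0$, it gives
$$\log|\tilde p_N(w+u+\mathrm iy)|\le\log N+1\qquad(u,y\in L_j,\ |u|\le\varepsilon\theta_0R).\tag{7}$$
Now apply Lemma 5 with a basis of $\Lambda_j$, with $\beta=1/4$, and with $\ell$ a small multiple of $R$. By (6), the hypothesis at real points holds with a constant $A$ independent of $N$. By (7), the other hypothesis holds too, because $\log N=O(R^2)=o(e^{\ell/4})$.

The functions $\zeta\mapsto\tilde p_N(w+\zeta)$ are therefore locally uniformly bounded on $L_j+\mathrm iL_j$. By Montel's theorem and their convergence at real points, they converge locally uniformly to $\mathcal Gf(w+\zeta)$. This limit is $2\pi\mathrm i\Lambda_j$-periodic, and its Fourier series contains only frequencies that are restrictions to $L_j$ of vectors in $\mathbb N^d$. By analyticity, the same holds for complex $w$.

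Split $\mathbb R^d=L'\oplus L_j$ orthogonally with respect to $Q$, and write $\xi=\xi'+\xi''$ accordingly. We have shown that
$$\mathcal Gf(\xi)=\sum_ka_k(\xi')e^{k\cdot\xi''},\tag{8}$$
where $k$ runs over vectors of $\mathbb N^d$ with distinct restrictions to $L_j$. The periodization of $e^{-Q(y)}$ over $2\pi\Lambda_j$ lies between two positive constants on $L_j$. By Parseval's identity, the squared norm of a series of the form (8) is thus comparable to the sum of the squared norms of its terms. Applying this to the series and to its tails shows that (8) converges in norm.

The components $Z'$ and $Z''$ are independent. By the Segal–Bargmann theorem on $L'$, each term of (8) is the transform of $g_k(z')e^{k\cdot z''}$ for some square-integrable $g_k$. This function equals $g_k(z')e^{-k\cdot z'}e^{k\cdot z}$, and truncating the factor that depends on $z'$ shows that it lies in $H_j+\mathrm iH_j$. Since $f$ is real, $f\in H_j$. $\square$

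**PROOF OF LEMMA 4.** Let $f\in H_j$ and $v\in\Lambda_j$. Then $\zeta\mapsto\mathcal Gf(w+\zeta v)$ has period $2\pi\mathrm i$. Indeed, for a generator $\varphi e^{k\cdot z}$ it is a multiple of $e^{\zeta k\cdot v}$, and periodicity passes to limits. Also
$$|\mathcal Gf(w+\mathrm iy)|\le e^{Q(y)/2}\,\mathsf E|f(w+Z)|.$$
If $f$ is bounded, Liouville's theorem shows that $\mathcal Gf$ is constant in the direction $v$. Now let $k$ be a minimizer in the definition of $s_{j+1}$. The function $\mathbf 1\{k\cdot z>0\}$ lies in $H_{j+1}$, and its transform is not constant in any direction $v$ with $k\cdot v\ne0$. So it does not lie in $H_j$.

Next suppose that $C\in H_{r-1}$, and take a nonzero $v\in\Lambda_{r-1}$. Since $|C(z)|\le ce^{c|z|}$, the same bound shows that $\mathcal GC(w+\zeta v)$ is a linear combination of the functions $e^{n\zeta}$ with $|n|\le n_0$, where $n_0$ does not depend on $w$. Let $T_\eta$ denote translation by $\eta v$. For every $\eta>0$, the operator $\prod_{|n|\le n_0}(T_\eta-e^{n\eta})$ annihilates $\mathcal GC$.

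But $\mathcal GC$ is the convolution of $\tilde h(z)=h(S(0)e^{\mu t'+z})$ with a Gaussian density. Such convolution commutes with translations and is injective on continuous functions of exponential growth. So the operator also annihilates $\tilde h$. If $\tilde h$ vanishes on an interval of a line parallel to $v$, this recurrence, with $\eta$ small, forces it to vanish on the whole line. That contradicts (A). $\square$

## 6. Proofs for the multiperiod problem

We suppress the arguments $S_n$ and put $\Delta_{l+1}=V_{l+1}-C_l$. Because the same paths are used at all dates, the exercise decisions depend on the future increments. The next lemma controls this dependence by a standard counting argument; compare [6] and [19].

**LEMMA 8.** *Let $D/N\to0$ and $0\le n\le l<m$. Put $J_i=\mathbf 1\{h_i<\hat C_i\}$ and $I_{nl}=J_{n+1}\cdots J_l$, with $I_{nn}=1$. Then $\|\hat\Pi_n(I_{nl}\Delta_{l+1})\|_N\to0$.*

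**PROOF.** Let $\Delta'=V_{l+1}\wedge A-\mathsf E[V_{l+1}\wedge A\mid S_l]$. Since $\mathsf E[(\Delta_{l+1}-\Delta')^2]\to0$ as $A\to\infty$, it suffices to treat $\Delta'$.

Condition on all paths up to time $t_l$. The operator $\hat\Pi_n$ is then fixed, and the $N$ values of $\Delta'$ are independent, centered and bounded by $A$. As $p$ ranges over $\mathcal P_K$, the vector of indicators $\mathbf 1\{h_i<p(S_i)\}$ over the $N$ paths takes at most $(eN/D)^D$ values. This is the usual bound on the number of cells cut out by $N$ hyperplanes in $\mathbb R^D$; ties can be removed by lowering $p$ slightly. So $I_{nl}$ belongs to a conditionally fixed set of at most $(eN/D)^{mD}$ vectors.

The unit sphere of the range of $\hat\Pi_n$ has a $1/2$-net with at most $5^D$ elements. Hoeffding's inequality and a union bound give
$$\mathsf P\big(\|\hat\Pi_n(I_{nl}\Delta')\|_N>2\varepsilon\big)\le5^D(eN/D)^{mD}e^{-N\varepsilon^2/(2A^2)}\to0.\qquad\square$$

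**PROOF OF THEOREM 3.** (i) For the Longstaff–Schwartz algorithm and $1\le l<m$,
$$\hat U_l-C_{l-1}=\Delta_l+J_l(\hat U_{l+1}-C_l)+\big[(1-J_l)h_l+J_lC_l-V_l\big].$$
The bracket vanishes unless $h_l$ lies between $C_l$ and $\hat C_l$, so its modulus is at most $|\hat C_l-C_l|$. Iterating, with $\hat U_m-C_{m-1}=\Delta_m$, and applying $\hat\Pi_n$ gives
$$\|\hat C_n-C_n\|_N\le\|\hat\Pi_nC_n-C_n\|_N+\sum_{l=n}^{m-1}\|\hat\Pi_n(I_{nl}\Delta_{l+1})\|_N+\sum_{l=n+1}^{m-1}\|\hat C_l-C_l\|_N.$$
The same inequality holds for the Tsitsiklis–Van Roy algorithm, since there $|\hat U_l-V_l|\le|\hat C_l-C_l|$.

The first term on the right is zero for $n=0$. For $n\ge1$, it tends to zero by Lemma 1 with $j=r$, because $t_n\le t_{m-1}$. Lemma 8 and backward induction on $n$ complete the proof.

(ii) We use a multivariate form of Stieltjes' function [17]. Let $t=t_{m-1}$, take a nonzero $v\in\Lambda_{r-1}$, and put
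$$\omega(z)=\sin\big(\pi v^\top(t\Sigma)^{-1}z\big).$$
Write $Z=Z'+\xi v$, where $\xi=v^\top(t\Sigma)^{-1}Z/Q(v)$ is normal with variance $1/Q(v)$ and independent of $Z'$. For every integer $n$,
$$\mathsf E\big[e^{n\xi}\sin(\pi Q(v)\xi)\big]=\exp\Big(\frac{n^2-\pi^2Q(v)^2}{2Q(v)}\Big)\sin n\pi=0.$$
Conditioning on $Z'$ shows that $\omega\perp H_{r-1}$.

Let $a=\exp(-\pi^2Q(v)(t_m-t)/(2t))$, and choose
$$h_m(S_m)=1+\omega(W(t_m)),\qquad h_{m-1}\equiv1+a/2,\qquad h_n\equiv0\quad(n<m-1).$$
Then $C_{m-1}=1+a\omega(Z)$, so
$$C_0=1+a\,\mathsf E[\max\{1/2,\omega(Z)\}]>1+a/2.$$

Suppose $\limsup\gamma_N<\Gamma$. The norm of $\hat\Pi_{m-1}\omega(W(t_m))$ can only increase with $K$. Enlarging $K$ as in the proof of Theorem 2 and applying Theorem 1, we see that this norm tends to zero. Thus $\|\hat C_{m-1}-1\|_N\to0$, and for both algorithms $\|\hat U_{m-1}-(1+a/2)\|_N\to0$.

Each $\hat\Pi_n$ is a contraction that fixes constants. At each earlier date, therefore, $\|\hat C_n-(1+a/2)\|_N\to0$, only a vanishing fraction of paths is stopped, and $\hat U_n$ has the same limit. Hence $\hat C_0\to1+a/2$.

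(iii) Let $f=\Pi_jC_1$. By Lemma 4, $f\ne C_1$. Since $H_j$ contains the constants, $\mathsf E[f]=\mathsf E[C_1]$. As $C_1\ge0$, there are $0<x_1<x_2$ with $\mathsf P(C_1<x_1,\ f>x_2)>0$.

Take $x\in(x_1,x_2)$ with $\mathsf P(f=x)=0$. By Theorem 1, the events $\{\hat C_1>x\}$ and $\{f>x\}$ differ on a vanishing fraction of the paths. The Cauchy–Schwarz inequality and the law of large numbers give
$$\hat C_0\to\mathsf E\big[x\mathbf 1\{f<x\}+C_1\mathbf 1\{f>x\}\big]<\mathsf E[\max\{x,C_1\}]=C_0.\qquad\square$$

## 7. Concluding remarks

With polynomial regressors and lognormal assets, least squares can reach the true price only at degrees far above the range $K=O(\sqrt{\log N})$ of [10]. The required degree is smaller than every power of $N$ but larger than every power of $\log N$, and it depends on the joint law of the assets. By Proposition 1(b), adding a less volatile, sufficiently correlated asset to the regression lowers it, even if the payoffs do not involve that asset.

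These results are asymptotic. For volatilities and maturities typical of equity options, the quantity $\exp(\Gamma\sqrt{(t/2)\log N})$ is small at feasible sample sizes, and the limiting bias can be very small. We have not treated the boundary cases $\gamma_N\to\Gamma_j$ for $j\ge1$, singular covariance matrices, or a growing number of exercise dates.

The lower bound uses the unbounded range of the regressors and the integrality of their exponents. It makes no claim about polynomials in log prices, or about regressions restricted to a bounded region such as the in-the-money set of a basket put.
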